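# Smallest Candidate Pools for Compound Justified Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In committee selection with attribute approvals, compound justified representation (CJR) asks for justified representation on every attribute at once. Whether it can be achieved depends on which candidates stand. We ask how small a pool of candidates can be if it must contain a CJR committee of size $k$ for every profile. With $d$ attributes of $q\ge k$ values each, the known sufficient condition uses all $q^d$ combinations of values.

For every fixed $d\ge2$, we determine the minimum up to a factor depending only on $d$. The result covers all $k\le q$ and allows any number $s<k/(d-1)$ of spare seats. For $q=2k$ the minimum is $\Theta_d(q^2/(s+1))$, so its exponent does not depend on the number of attributes. Committees can be selected from our pools in polynomial time.

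Without spare seats, we also show that the minimum grows with $d$ at the exponential rate $q/(k!)^{1/k}-O(\log k/\log q)$ for $2\le k\le q$. Thus, for fixed $k$ and $q\to\infty$, random pools attain the optimal rate up to an additive $o(1)$, and the counting lower bound is not tight.

**Keywords:** attribute approvals, justified representation, multi-winner voting, hypergraph matchings

## 1 Introduction

Kagita, Pujari, Padmanabhan and Kumar [8] introduced elections in which voters approve attribute values, such as regions or professions, instead of candidates. Their strongest representation axiom is CJR. It requires that, on each attribute, every group of $n/k$ of the $n$ voters that agrees on a value is represented on that attribute.

They show that a CJR committee need not exist. They also observe that one can be found when the pool contains $J^1\times\dots\times J^d$, where $J^j$ is a justified set of values for attribute $j$. However, candidates are usually recruited before the ballots are cast, when the sets $J^j$ are unknown. To meet this condition for every profile, the pool must contain every combination of values. We therefore ask: *how many candidates must stand so that CJR is achievable however the voters vote?*

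Related models offer guarantees under similar assumptions. Lang and Skowron [11] study target distributions on attributes, and their full supply condition also makes every combination available. Aziz and Lee [3] obtain justified representation within several sub-committees by filling each one independently. Lackner and Skowron [10, Section 4.7] survey the area. We know of no earlier work on the least size of a pool that guarantees CJR.

The question has relatives outside voting. For two attributes it is a bipartite matching problem of the kind studied for sparse concentrators [14], and sparse graphs with robust matchings also appear in Montgomery's absorption method [13]. For three values and two seats, a suitable pool is a zero-error code for a task assignment problem of Cuff, Permuter and Cover [5, Example 4]. There a controller is dealt one of three tasks and directs two agents to the other two. Their cut-set bound corresponds to the counting bound that we improve for large $q$.

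**Contributions.** We assume throughout that every attribute has $q\ge k$ values.

First, for each fixed $d\ge2$ and $0\le s<k/(d-1)$ spare seats, we prove that the smallest pool has size
$$\Theta_d\!\left(q+\min\left\{q^d,\ \frac{q(q-k+1)}{s+1}\Big(\frac qk\Big)^{d-2}\log\frac{2q}{k}\right\}\right).$$
The pools come from a probabilistic construction. Given the data of that construction, a committee is found by bipartite matching.

Second, for $s=0$ and $k\ge2$, we determine the exponential growth rate in $d$ up to an additive $O(\log k/\log q)$. The upper bound follows from a known threshold theorem, and the lower bound is an entropy argument.

Section 2 defines the problem and Section 3 reduces it to a covering problem. Sections 4 and 5 give the lower and upper bounds for fixed $d$. Section 6 treats growing $d$, and Section 7 lists what remains open.

## 2 Universal Pools

A *pool* is a set $C\subseteq[q]^d$ of candidates. The value of candidate $c$ on dimension $j$ is $c[j]$, and $W^j=\{c[j]:c\in W\}$ for $W\subseteq C$. Each of $n$ voters $v_i$ approves an arbitrary set $A_i^j\subseteq[q]$ on each dimension $j$. Logarithms are natural unless a base is shown. Implied constants are absolute unless they carry the subscript $d$.

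| Notation | Meaning |
|---|---|
| $d$, $q$ | Number of dimensions, and of values per dimension |
| $k$ | Committee size, which sets the quota $n/k$; $1\le k\le q$ |
| $s$ | Number of spare seats |
| $N_s(q,k,d)$ | Least size of a $(k,s)$-universal pool |
| $N(q,k,d)$ | $N_0(q,k,d)$ |

*Table 1: Notation.*

**Definition 1** ([8]). $W$ provides *CJR* if the following holds for every dimension $j$ and every set $V'$ of at least $n/k$ voters. If $\bigcap_{v_i\in V'}A_i^j\neq\emptyset$, then $A_i^j\cap W^j\ne\emptyset$ for some $v_i\in V'$.

**Definition 2.** A pool $C$ is *$(k,s)$-universal* if, for every $n$ and every profile, some $W\subseteq C$ with $|W|\le k+s$ provides CJR.

The quota remains $n/k$ when spare seats are used. A universal pool contains every value, so $|C|\ge q\ge k$. Since adding members preserves CJR, the case $s=0$ asks for a CJR committee of exactly $k$ members, as in [8].

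## 3 Properties

A *box* is a product $J=J^1\times\dots\times J^d$ of $k$-element subsets of $[q]$. We say that $W$ *covers* $J$ if $J^j\subseteq W^j$ for all $j$.

**Lemma 1.** *A pool is $(k,s)$-universal if and only if every box is covered by at most $k+s$ of its candidates.*

*Proof.* Regard dimension $j$ as an ordinary approval election on $[q]$. It has a $k$-element set $J^j$ providing justified representation, which greedy approval voting finds in polynomial time [2]. Any $W$ covering the resulting box provides CJR.

Conversely, given a box, take $k$ voters and let $v_i$ approve only the $i$-th element of $J^j$ on dimension $j$. Each voter alone meets the quota, so a committee providing CJR covers the box. ∎

For $s=0$, covering means $W^j=J^j$. A $(k,0)$-universal pool therefore lets us run any multi-winner rule separately on each attribute and realize all the outcomes with one committee. For example, it guarantees extended justified representation [2] on every attribute.

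The next lemma is the standard argument for sparse concentrators (compare [14]).

**Lemma 2.** $N(q,k,2)=q(q-k+1)$.

*Proof.* Suppose a first value occurs with at most $q-k$ second values. Some box contains that value and avoids all of them, and $k$ candidates cannot cover this box. This gives the lower bound.

For the upper bound take $\{(a,a+l):a\in\mathbb Z_q,\ 0\le l\le q-k\}$. A nonempty set $S\subseteq J^1$ has at least $\min\{q,|S|+q-k\}$ neighbours, and hence at least $|S|$ neighbours in $J^2$. Hall's theorem gives the committee. ∎

## 4 Few Attributes

Put
$$F=\min\left\{q^d,\ \frac{q(q-k+1)}{s+1}\Big(\frac qk\Big)^{d-2}\log\frac{2q}{k}\right\}.$$

**Theorem 1.** *Fix $d\ge2$. For all integers $1\le k\le q$ and $0\le s<k/(d-1)$,*
$$N_s(q,k,d)=\Theta_d(q+F).$$
*Some universal pool of this order has a description of size polynomial in $q$ from which, for every profile, a CJR committee of at most $k+s$ members can be computed in polynomial time.*

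| Range | Order of $N_s(q,k,d)$ |
|---|---|
| $q=k+r$ with $0\le r\le k$ | $q+q(r+1)/(s+1)$ |
| $q=2k$ | $q^2/(s+1)$ |
| $q\ge 2k$ | $q^d\min\{1,\ \log(q/k)/((s+1)k^{d-2})\}$ |

*Table 2: Theorem 1 in three ranges, for fixed $d$ and $s<k/(d-1)$.*

The restriction on $s$ cannot be relaxed. Suppose $s\ge k/(d-1)$. List the $kd$ values of a box dimension by dimension and deal them cyclically to $k+s$ seats. Each seat receives at most $d-1$ values, all from different dimensions. Hence the $q^{d-1}$ candidates with $\sum_jc[j]\equiv0\pmod q$ form a universal pool. In contrast, $F=q^d$ when $k$ and $s$ are fixed and $q$ is large.

We now prove the lower bound. Let $C$ be $(k,s)$-universal and put $t=(d-1)s+1\le k$.

**Lemma 3.** *$C$ meets every product $J^1\times\dots\times J^{d-1}\times U$ with $|J^j|=k$ and $|U|=t$.*

*Proof.* Extend $U$ to a $k$-element set $J^d$, and cover the box by $W$ with $|W|\le k+s$. For each $j<d$, at most $s$ members of $W$ have their $j$-th value outside $J^j$. At least $t>(d-1)s$ members have their last value in $U$, so one of them lies in the product. ∎

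The second case of the next proof is the convexity argument of Erdős [6]. Its logarithm is the one familiar from lower bounds for dispersers [15].

**Lemma 4.** $|C|=\Omega_d(q+F)$.

*Proof.* We already know that $|C|\ge q$.

Suppose first that $q<4k$. Choose $J^1,\dots,J^{d-2}$ and $U$ uniformly and independently. By Lemma 3, the candidates in $J^1\times\dots\times J^{d-2}\times[q]\times U$ take at least $q-k+1$ values on dimension $d-1$. Taking expectations gives
$$|C|\,(k/q)^{d-2}\,(t/q)\ge q-k+1.$$
This suffices, because $t\le d(s+1)$ and $\log(2q/k)<\log8$.

Now suppose that $q\ge4k$, and put $\alpha=k/q$ and $p=|C|/q^d$. Start with a product of $d$ independent uniform singletons. Replace its factors one at a time by independent uniform sets: first the last factor by a $t$-element set, then the others by $k$-element sets. Let $\beta_i$ be the probability that the product misses $C$ after $i$ replacements. Then $\beta_0=1-p$, and $\beta_d=0$ by Lemma 3.

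Consider a replacement by a set of size $w\le k$, and condition on the other factors. Let $x$ be the fraction of singletons for which the product misses $C$. The new product misses $C$ with probability
$$\prod_{l=0}^{w-1}\frac{(xq-l)_+}{q-l}\ \ge\ \Big(\frac{(x-\alpha)_+}{1-\alpha}\Big)^w .$$
The right side is convex in $x$, and $\mathbb Ex=\beta_i$. For $2\alpha\le\beta\le1$ we have
$$\beta-\alpha-(1-\alpha)\beta^2=(1-\beta)\big(\beta-\alpha(1+\beta)\big)\ge0 .$$
By Jensen's inequality, $\beta_i\ge2\alpha$ therefore implies $\beta_{i+1}\ge\beta_i^{2w}$.

Let $E=2^{d-1}tk^{d-2}$. If $(1-p)^E\ge2\alpha$, this implication applies at every step and gives $\beta_d>0$, a contradiction. So $(1-p)^E<2\alpha$. Since $1-p\ge e^{-2p}$ for $p\le1/2$,
$$p\ge\min\Big\{\frac12,\ \frac{\log(q/(2k))}{2^d\,t\,k^{d-2}}\Big\}.$$
Finally, $\log(q/(2k))\ge\frac13\log(2q/k)$, so $|C|=\Omega_d(F)$. ∎

## 5 Bundle Selection

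Our pools consist mainly of candidates whose values carry the same label on all but at most one dimension. This turns the covering of a box into $d$ separate bipartite matching problems.

A *scheme* consists of labellings $h_j:[q]\to[m]$ and relations $G_j\subseteq[m]\times[q]$ for $j\in[d]$. Its pool contains three types of candidates:

1. all constant vectors $(x,\dots,x)$;
2. all $c$ with $h_1(c[1])=\dots=h_d(c[d])$;
3. all $c$ for which some $j$ and $a$ satisfy $(a,c[j])\in G_j$ and $h_i(c[i])=a$ for every $i\ne j$.

Fix a box $J$, and put $b=\lfloor k/d\rfloor$ and $\sigma=\lfloor s/d\rfloor$. A *bundle* with label $a$ consists of $d-1$ values with label $a$ from each $J^j$.

Suppose we have a list of $b+1$ bundles that are pairwise disjoint on every dimension. From the last one, form $k-db\le d-1$ disjoint candidates of type 2. Call the other $b$ bundles *active*. Let $U^j$ be the set of values in $J^j$ used neither by these candidates nor by active bundles. Then $|U^j|=b$.

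Let $B_j$ be the bipartite graph that joins an active bundle with label $a$ to $x\in U^j$ when $(a,x)\in G_j$. An *obstruction* is a set $S$ of active bundles and a set $U\subseteq U^j$, for some $j$, such that $|S|+|U|>b+\sigma$ and $B_j$ has no edge between them. Both sets have size at most $b$, so every obstruction satisfies
$$\min\{|S|,|U|\}\ge\sigma+1\ge\frac{s+1}d,\qquad \max\{|S|,|U|\}\ge \frac b2. \tag{1}$$

**Lemma 5.** *If there is no obstruction, then at most $k+s$ candidates of the scheme cover $J$.*

*Proof.* By König's theorem, each $B_j$ has a matching of size at least $b-\sigma$. Give each active bundle $d$ seats, numbered $1,\dots,d$. On dimension $j$, distribute its $d-1$ values among the seats other than seat $j$. Seat $j$ then lacks only its $j$-th value.

If the bundle is matched to $x$ in $B_j$, complete that seat with $x$, which gives a candidate of type 3. Otherwise complete it with one of the bundle's own values on dimension $j$, which gives type 2.

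Together with the $k-db$ earlier candidates, this fills $k$ seats. At most $d\sigma\le s$ values remain uncovered, and we cover each by a candidate of type 1. ∎

> **Algorithm 1: Bundle Selection**
>
> *Input:* a profile and a family of schemes.
>
> 1. Compute a justified $k$-element set $J^j$ on each dimension.
> 2. For each scheme, form the list of bundles prescribed in Lemma 6 or Lemma 8, if it exists, and compute maximum matchings in $B_1,\dots,B_d$.
> 3. Take a scheme whose matchings all have size at least $b-\sigma$, and return the committee of Lemma 5.

### 5.1 Random labels

**Lemma 6.** *If $k\ge16d^4$ and $0\le s<k$, then some union of the pools of $O_d(\log(2q/k))$ schemes is $(k,s)$-universal and has size*
$$O_d\Big(\frac{q^d\log(2q/k)}{(s+1)k^{d-2}}\Big).$$

*Proof.* Let $m=\lfloor k/(16d^4)\rfloor\ge k/(32d^4)$ and $\theta=\min\{1,256d^6/(s+1)\}$. Choose every label $h_j(x)$ uniformly, and put each pair into $G_j$ with probability $\theta$, all independently. Since $s+1\le k\le q$, the expected size of the pool is at most
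$$q+q^dm^{1-d}+d\theta q^dm^{2-d}=O_d\big(q^dk^{2-d}/(s+1)\big).$$

*Finding the bundles.* Fix a box. Let $n_j(a)$ count the values of $J^j$ with label $a$, and put
$$\mu(a)=\min\{k/m,n_1(a),\dots,n_d(a)\},\qquad Y=\sum_a\mu(a).$$
Since $\mathbb E|n_j(a)-k/m|\le\sqrt{k/m}$, we have $\mathbb EY\ge k-d\sqrt{km}\ge k-k/(4d)$.

The variable $Y$ depends on $dk$ independent labels, and changing one of them changes $Y$ by at most $1$. The bounded differences inequality [12] gives $\Pr(Y\le\mathbb EY-y)\le e^{-2y^2/(dk)}$. Hence $Y\ge k-k/(2d)$ except with probability at most $e^{-k/(8d^3)}$. In that event,
$$\sum_a\Big\lfloor\frac{\mu(a)}{d-1}\Big\rfloor\ge\frac{Y}{d-1}-m\ge\frac kd+\frac{k}{2d(d-1)}-m\ge b+1 .$$
We can therefore list $b+1$ disjoint bundles with at most $k/m$ of any one label. Choose this list without looking at the relations $G_j$.

*Excluding obstructions.* Let $(S,U)$ be an obstruction on dimension $j$, and let $A$ be the set of labels in $S$. By (1) and $b\ge k/(2d)$,
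$$|A||U|\ge\frac mk|S||U|\ge\frac{(s+1)m}{4d^2}\ge\frac{(s+1)k}{128d^6}.$$
A fixed rectangle $A\times U$ of this size misses $G_j$ with probability at most $e^{-2k}$, and with probability zero if $\theta=1$. There are at most $d2^{m+b}\le d2^k$ choices of $(j,A,U)$. So an obstruction exists with probability at most $e^{-k}$.

*All boxes at once.* One scheme fails on a given box with probability at most $e^{-k/(8d^3)}+e^{-k}\le e^{-k/(16d^3)}$. Take $\lceil32d^4\log(eq/k)\rceil$ independent schemes. There are at most $(eq/k)^{dk}$ boxes, so the probability that all schemes fail on some box is at most $e^{-dk}<1/2$. With probability at least $1/2$, the union has at most twice its expected size. Lemmas 1 and 5 complete the proof. ∎

### 5.2 Committees that omit few values

Lemma 6 is wasteful when $q-k$ is much smaller than $q$. For that range we use a single scheme built from an expanding graph.

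**Lemma 7.** *Let $w\ge1$ and $1\le R\le m/4$ be integers. There is a graph on $[m]$ with at most $14m\lceil1+R/w\rceil$ edges that has an edge between any two disjoint sets $A,B$ with $|A|,|B|\ge w$ and $|A|+|B|>m-R$.*

*Proof.* Let each vertex choose $\Delta=14\lceil1+R/w\rceil$ neighbours uniformly and independently. Suppose $A,B$ violate the claim, with $a=|A|\le|B|$. Then $w\le a\le m/2$, and all choices made by $A$ lie in $A\cup Z$ for some $R$-element set $Z$.

Put $x=(a+R)/m\le3/4$, so that $2e/x\le x^{-7}$. Since $\Delta a\ge14(a+R)$, the probability of a violation with this $a$ is at most
$$\binom ma\binom mRx^{\Delta a}\le\binom{2m}{a+R}x^{14(a+R)}\le\Big(\frac{2e}x\Big)^{a+R}x^{14(a+R)}\le\Big(\frac34\Big)^{7a}.$$
The sum over $a\ge1$ is less than $1$. ∎

**Lemma 8.** *Let $r=q-k$. If $q\ge16d^5(r+1)$, then some scheme has a $(k,s)$-universal pool of size $O_d\big(q+q(r+1)/(s+1)\big)$.*

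*Proof.* Put $L=d(d-1)$ and $m=\lfloor q/L\rfloor$. Split $[q]$ into $m-1$ blocks of size $L$ and a last block of size less than $2L$. On every dimension, label each value by its block.

Set $R=4d^3(r+1)\le m/4$ and $w=\lceil(s+1)/(2dL)\rceil$, and take a graph $\Gamma$ from Lemma 7. Put $(a,x)$ into each $G_j$ if the block of $x$ equals $a$ or is adjacent to $a$. The pool has $O_d(q+|E(\Gamma)|)$ candidates, as required.

Fix a box. Call a block *intact* if it is not the last block and is contained in every $J^j$. The number $z$ of other blocks satisfies $1\le z\le d(r+1)$. Since $mL\le q<(m+1)L$, $L(m-z)\le k$ and $m\ge d(z+1)$, we have
$$b\ge(d-1)m-(r+1),\qquad (d-1)(m-z)\le b+1\le(d-1)m+d\le d(m-z).$$
An intact block splits into $d$ disjoint bundles. We can thus list exactly $b+1$ bundles by taking $d-1$ or $d$ from each intact block. At most $(d-1)z+d\le2dz$ blocks supply $d$ bundles.

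Suppose $(S,U)$ is an obstruction, and let $A$ and $B$ be the label sets of $S$ and $U$. On each dimension, an intact block has at most $d-1$ values outside its listed bundles. The last bundle leaves at most $d-1$ further values unused. Hence
$$|S|\le(d-1)|A|+2dz,\qquad |U|\le(d-1)|B|+(d-1)+2Lz.$$
Adding these gives $b<(d-1)(|A|+|B|)+3d^3(r+1)$, and so $|A|+|B|>m-R$.

Each block holds at most $2L$ bundles and at most $2L$ values, so (1) gives $|A|,|B|\ge w$. By the definition of $G_j$, the sets $A$ and $B$ are disjoint and $\Gamma$ has no edge between them. This contradicts Lemma 7. Hence Lemma 5 applies to every box. ∎

*Proof of Theorem 1.* Lemma 4 gives the lower bound. Put $r=q-k$. If $q\ge16d^5(r+1)$, Lemma 8 gives the upper bound, because $F\ge(\log2)\,q(r+1)/(s+1)$.

Otherwise $r+1=\Theta_d(q)$, and the second term in $F$ has the order stated in Lemma 6. For $k\ge16d^4$, use the smaller of that lemma's pool and $[q]^d$. For $k<16d^4$ we have $F=\Theta_d(q^d)$, and we use $[q]^d$.

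Selection from $[q]^d$ is immediate once the sets $J^j$ are known. In the other cases Algorithm 1 succeeds and runs in polynomial time. ∎

## 6 Many Attributes

From now on $s=0$ and $k\ge2$. A product of universal pools is universal, because two covering committees can be paired member by member. Thus $N(q,k,d)$ is submultiplicative in $d$, and the growth rate
$$\rho(q,k)=\lim_{d\to\infty}N(q,k,d)^{1/d}$$
exists. Put $\gamma=q/(k!)^{1/k}\le eq/k$.

**Theorem 2.** *There is an absolute constant $K$ such that, for all $2\le k\le q$ and $d\ge1$,*
$$N(q,k,d)\le Kdk^2\log(eq/k)\,\gamma^d\qquad\text{and}\qquad N(q,k,d)^{1/d}\ge\gamma-K\frac{\log k}{\log q}.$$
*In particular, $\gamma-K\log k/\log q\le\rho(q,k)\le\gamma$.*

A set of $k$ candidates covers at most one box, which gives the counting bound
$$N(q,k,d)^k\ge\binom qk^d. \tag{2}$$
For fixed $k$ and $q\to\infty$, its rate is $\gamma-(k-1)/(2(k!)^{1/k})+o(1)$. Theorem 2 shows that, for such large $q$, this bound falls short by a factor exponential in $d$.

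### 6.1 Random pools

We use a result of Rao [16], in the form given by Bell [4, Theorem 3 and Lemma 10]. Let $\mathcal H$ be a nonempty family of $k$-element subsets of a finite set. Suppose every set $Y$ lies in at most $\kappa^{-|Y|}|\mathcal H|$ members, and let $0<\varepsilon<1$. Keep each element independently with probability $\min\{1,48\kappa^{-1}\log_2(k/\varepsilon)\}$. Then some member of $\mathcal H$ is kept entirely with probability at least $1-\varepsilon$.

**Lemma 9.** *There is a probability $p$ with $pq^d=O(dk^2\log(eq/k)\gamma^d)$ such that including each candidate independently with probability $p$ gives a universal pool with probability at least $3/4$.*

*Proof.* A box is covered by $(k!)^{d-1}$ subsets of $[q]^d$ of size $k$. A given set of $l\le k$ candidates lies in at most $((k-l)!)^{d-1}$ of them. Since $k!/(k-l)!\ge(k!)^{l/k}$, we may take $\kappa=(k!)^{(d-1)/k}$.

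Apply the cited result with $\varepsilon=\frac14\binom qk^{-d}$, and take a union bound over boxes. The size bound follows from $q^d/\kappa\le k\gamma^d$. ∎

Markov's inequality now gives the upper bound in Theorem 2. For fixed $d$ and $q\ge2k$, these random pools also attain the order in Theorem 1 with $s=0$, although this argument gives no selection algorithm.

### 6.2 The entropy bound

The counting bound ignores the fact that the members of a covering committee must differ on every dimension. We show that avoiding these collisions costs almost as much in a designed pool as in a random one.

Assume in this subsection that $2\le k\le q^{1/24}$ and that $C$ is universal with $|C|\le\gamma^d$. Put $\lambda=q^{-1/2}$ and
$$\tau=k\log\gamma-\log\binom qk=-\sum_{l=0}^{k-1}\log\Big(1-\frac lq\Big)\le\frac1q\binom k2+\frac{k^3}{q^2}\le\frac{k^2}q. \tag{3}$$

Let $\Omega$ be the set of ordered $k$-tuples of elements of $[q]^d$ whose members have distinct values on every dimension. A random tuple $X=(X_1,\dots,X_k)\in\Omega$ covers a random box $J$. With $H$ denoting entropy, define the nonnegative quantities
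$$T(X)=\sum_iH(X_i)-H(X),\qquad D(X)=d\log\binom qk-H(J).$$

The next lemma is a wringing step in the sense of Ahlswede [1] and Kosut [9]. Its proof uses the perturbation method of Gohari and Anantharam [7].

**Lemma 10.** *Some random $X\in\Omega$ satisfies*
$$T(X)\le k\log|C|-d\log\binom qk,\qquad D(X)\le dk^2q^{-1/2},$$
*and, for all $i\ne i'$ and all real functions $\phi,\psi$,*
$$|\operatorname{Cov}(\phi(X_i),\psi(X_{i'}))|\le\lambda\sqrt{\operatorname{Var}\phi(X_i)\operatorname{Var}\psi(X_{i'})}. \tag{4}$$

*Proof.* Choose a uniform box, and let $X^0$ be an ordered committee from $C$ that covers it. Then $D(X^0)=0$ and
$$T(X^0)\le k\log|C|-d\log\binom qk\le d\tau.$$
Let the law of $X$ minimize $T+\lambda D$ among all laws on $\Omega$. A minimizer exists by compactness. Comparison with $X^0$ gives the first two bounds.

Let $\Phi$ be a function of $X$ with mean zero, and multiply the law of $X$ by $1+\varepsilon\Phi$ for small $|\varepsilon|$. For any function $Z$ of $X$, the second derivative of $H(Z)$ at $\varepsilon=0$ is $-\|\mathbb E[\Phi\mid Z]\|_2^2$. Minimality therefore gives
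$$\sum_i\|\mathbb E[\Phi\mid X_i]\|_2^2\le\|\Phi\|_2^2+\lambda\|\mathbb E[\Phi\mid J]\|_2^2\le(1+\lambda)\|\Phi\|_2^2 .$$

It suffices to prove (4) when $\phi(X_i)$ and $\psi(X_{i'})$ have mean $0$ and variance $1$. Take $\Phi=\phi(X_i)\pm\psi(X_{i'})$. By the Cauchy–Schwarz inequality,
$$\|\Phi\|_2^2\le\|\mathbb E[\Phi\mid X_i]\|_2+\|\mathbb E[\Phi\mid X_{i'}]\|_2\le\sqrt{2(1+\lambda)}\,\|\Phi\|_2 .$$
Thus $2\pm2\operatorname{Cov}(\phi(X_i),\psi(X_{i'}))\le2(1+\lambda)$. ∎

Fix this $X$. Let $p_{ij}$ be the law of $X_i[j]$, and let $\zeta_{ij}$ be its total variation distance from the uniform law on $[q]$.

**Lemma 11.** *The average of $\zeta_{ij}$ over $i$ and $j$ is at most $3q^{-1/16}$.*

*Proof.* Let $\delta_j$ be the total variation distance of $J^j$ from a uniform $k$-element set. Pinsker's inequality and subadditivity of entropy give $2\sum_j\delta_j^2\le D(X)$. So the average of the $\delta_j$ is at most $kq^{-1/4}$.

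Fix $j$ and $S\subseteq[q]$. Put $x=|S|/q$, $P_i=p_{ij}(S)$ and
$$M=|J^j\cap S|=\sum_i\mathbf 1\{X_i[j]\in S\}.$$
If $J^j$ were uniform, we would have $\mathbb EM=kx$ and $\mathbb E[M(M-1)]\ge k(k-1)x^2-k^2/q$. Hence $\sum_iP_i=kx+\xi$ with $|\xi|\le k\delta_j$. Applying (4) to the indicators also gives
$$\sum_{i\ne i'}P_iP_{i'}\ge k(k-1)x^2-k^2(1/q+\delta_j+\lambda).$$
Consequently,
$$\sum_i(P_i-x)^2=k(k-1)x^2+2(k-1)x\xi+\xi^2-\sum_{i\ne i'}P_iP_{i'}\le4k^2(\delta_j+\lambda).$$
Since $S$ was arbitrary, $\zeta_{ij}\le2k\sqrt{\delta_j+\lambda}$. By concavity the average is at most $3k^{3/2}q^{-1/8}\le3q^{-1/16}$. ∎

**Lemma 12.** $\displaystyle T(X)\ge\frac dq\binom k2\Big(1-O\Big(\frac{\log k}{\log q}\Big)\Big)$.

*Proof.* Let $f_{ij}$ be the conditional law of $X_i[j]$ given $X_i[1],\dots,X_i[j-1]$. This random probability vector is a function of $X_i$, and its mean is $p_{ij}$. Let $Q_j$ be the conditional law of $(X_1[j],\dots,X_k[j])$ given the first $j-1$ values of all $k$ members. The chain rule gives
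$$T(X)=\sum_j\mathbb E\,\mathrm{KL}\big(Q_j\,\|\,f_{1j}\otimes\dots\otimes f_{kj}\big).$$

Let $\pi_j$ be the probability that independent samples from $f_{1j},\dots,f_{kj}$ contain a repeated value. The law $Q_j$ is supported on tuples without repetition, so its divergence is at least $-\log(1-\pi_j)\ge\pi_j$. Hence
$$T(X)\ge\sum_j\mathbb E\pi_j. \tag{5}$$

*Truncation.* Define $g_{ij}(a)=f_{ij}(a)$ if $f_{ij}(a)\le q^{-3/4}$, and $g_{ij}(a)=0$ otherwise. Put $\bar g_{ij}=\mathbb Eg_{ij}$, and let $\eta_{ij}=1-\sum_a\bar g_{ij}(a)$ be the expected mass removed.

If a probability vector $f$ has mass $\eta$ on entries exceeding $q^{-3/4}$, then
$$\log q-H(f)=\sum_af(a)\log(qf(a))\ge\tfrac14\eta\log q-1.$$
Moreover,
$$\sum_{i,j}\mathbb EH(f_{ij})=\sum_iH(X_i)\ge H(J)=d(k\log q-\log k!-\tau)-D(X).$$
Since $\tau\le1$ and $D(X)\le d$, the average of $\log q-\mathbb EH(f_{ij})$ is at most $\log k+1$. So the average of $\eta_{ij}$ is at most $4(\log k+2)/\log q$.

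*Collisions.* For $i<i'$, consider the event that samples $i$ and $i'$ coincide at a value retained in both $g_{ij}$ and $g_{i'j}$. Its probability is the inner product $\langle g_{ij},g_{i'j}\rangle\le q^{-3/4}$.

Two distinct events of this kind occur together with probability at most $q^{-3/2}$. Indeed, for disjoint index pairs they are independent, and for overlapping pairs the probability has the form $\sum_ag_{ij}(a)g_{i'j}(a)g_{i''j}(a)$. Bonferroni's inequality gives
$$\pi_j\ge\sum_{i<i'}\langle g_{ij},g_{i'j}\rangle-\binom k2^2q^{-3/2}. \tag{6}$$

Apply (4) to $g_{ij}(a)$ and $g_{i'j}(a)$ and sum over $a$. Since $\sum_ag_{ij}(a)^2\le q^{-3/4}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle g_{ij},g_{i'j}\rangle\ge\langle\bar g_{ij},\bar g_{i'j}\rangle-q^{-5/4}. \tag{7}$$

Finally, put $y_{ij}(a)=(1/q-\bar g_{ij}(a))_+$ and $\varepsilon_{ij}=\sum_ay_{ij}(a)$. Since $\bar g_{ij}\le p_{ij}$ pointwise, $\varepsilon_{ij}\le\zeta_{ij}+\eta_{ij}$. Since $\bar g_{ij}(a)\ge1/q-y_{ij}(a)\ge0$,
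$$\langle\bar g_{ij},\bar g_{i'j}\rangle\ge(1-\varepsilon_{ij}-\varepsilon_{i'j})/q. \tag{8}$$

By Lemma 11 and the truncation estimate, the average $\bar\varepsilon$ of the $\varepsilon_{ij}$ is $O(\log k/\log q)$. Combining (5)–(8) yields
$$T(X)\ge\frac dq\binom k2\big(1-2\bar\varepsilon-q^{-1/4}-k^2q^{-1/2}\big),$$
which proves the lemma because $k\le q^{1/24}$. ∎

*Proof of Theorem 2.* Only the lower bound remains. If $k>q^{1/24}$, then (2) gives
$$N(q,k,d)^{1/d}\ge\frac{q-k}{(k!)^{1/k}}\ge\gamma-e\ge\gamma-24e\,\frac{\log k}{\log q}.$$

Otherwise let $C$ be a smallest universal pool. If $|C|>\gamma^d$ we are done. If not, Lemmas 10 and 12 and inequality (3) give
$$\frac kd\log|C|\ge k\log\gamma-\tau+\frac{T(X)}d\ge k\log\gamma-O\Big(\frac{k^2\log k}{q\log q}\Big).$$
Hence $|C|^{1/d}\ge\gamma\big(1-O(k\log k/(q\log q))\big)$. The claim follows from $\gamma\le eq/k$. ∎

## 7 Conclusions and Discussion

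CJR can be guaranteed before the vote with far fewer candidates than there are combinations of values. If the number of attributes is fixed and the committee size is a fixed fraction, less than one, of the number of values, then quadratically many candidates are necessary and sufficient. In that range, $s<k/(d-1)$ spare seats divide the requirement by a factor of order $s+1$. Without spare seats, each further attribute asymptotically multiplies the requirement by $q/(k!)^{1/k}-O(\log k/\log q)$ instead of $q$.

We have not determined $\rho(q,k)$ exactly, and it can be smaller than $\gamma$. Sorting each $J^j$ shows that $\bigcup_{i=1}^k\{i,\dots,q-k+i\}^d$ is universal, so $\rho(3,2)\le2<3/\sqrt2$. The rate achieved in [5] suggests asking whether $\rho(3,2)=3/\varphi$, where $\varphi$ is the golden ratio. It would also be useful to have deterministic constructions for Theorem 1, the optimal dependence of its constants on $d$, and a version for domains of unequal sizes.
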